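\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ball}{\mathbb B}
\newcommand{\ii}{\mathrm i}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}

\title{Constraints Delay the Privacy of Gradient Descent\\ on Perturbed Objectives}
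\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact minimizer of a linearly perturbed generalized linear objective is differentially private with or without convex constraints. Watkins and Arora showed that, without constraints, the gradient-descent iterate is private as well after $O(\kappa\log(nd))$ steps, where $\kappa$ is the condition number. We show that this guarantee does not survive projection, and we determine what replaces it. For logistic regression with large $\kappa$, at any noise level, we construct a polytope in $\R^d$ with $2d$ facets on which projected gradient descent almost perfectly reveals one record at every step between a constant and $\kappa d/2$, for all sufficiently large $d$. On polyhedra with $\nu$ faces, the worst-case number of steps needed for privacy is $(1+o(1))\log\nu/\log(1/\rho)$, where $\rho=1-1/\kappa$ is the contraction factor. The lower bound already holds in $\R^3$, so no iteration count suffices for all convex bodies, even smooth ones. The same example shows that the output noise added in approximate objective perturbation is necessary, and that its exponential rate of decay cannot be improved.
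\end{abstract}

\section{Introduction}\label{sec:intro}

In objective perturbation, a learner tilts a regularized empirical risk $F_S$ by a random linear function and publishes the minimizer \citep{CMS}. The classical guarantee concerns the exact solution, so implementations protect the residual optimization error with a second dose of noise \citep{Iyengar,BFTT}. \citet{WA} recently proved that this second dose can be omitted. For unconstrained generalized linear models (GLMs), the $N$-th iterate of gradient descent has essentially the privacy of the exact minimizer once $N$ exceeds $\kappa$ times a logarithm of the problem parameters.

Their analysis is confined to optimization over all of $\R^d$, where the iterate is a smooth function of the noise. The exact mechanism has no such limitation \citep{KST}, and constraints are part of the standard formulation of private convex optimization. For a public convex set $K\ni0$, the natural finite mechanism draws $Z\sim\mathcal N(0,\sigma^2I_d)$, runs
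\begin{equation}\label{eq:pgd}
 w_{k+1}=\Pi_K\bigl(w_k-\eta(\nabla F_S(w_k)+Z)\bigr),\qquad w_0=0,
\end{equation}
and publishes $w_N$. Its first iterate is a function of a Gaussian mechanism, and hence private. Its limit is private too, and is approached at the unconstrained rate $\rho^N$, whatever $K$ is.

Does a logarithmic number of steps still make $w_N$ private? It does not. The number of steps needed is governed by the number of faces of $K$, which affects neither the convergence rate nor the privacy certificate of the limit.

The obstruction is visible on a prism over a regular polygon with many sides. Under a constant force, the iterate comes to rest on an edge of the prism. A single record can couple this force to a coordinate that is still converging. The force then turns very slowly, and the iterate slides across the edges without stopping. The motion is exponentially small, but it matters as long as it is fast on the scale of one side. An observer who asks whether $w_N$ lies on an edge learns whether the record is present.

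\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Nearly complete loss of privacy in three dimensions} (Theorem~\ref{thm:lower}). For logistic regression on a prism with $m$ sides, the outputs on neighboring datasets can be at total variation distance $1-O(\kappa^{-1/3}\log\kappa)$ until $\rho^N$ falls to about $1/m$. This holds for every sample size and every noise level.
\item \textbf{A matching certificate for all polyhedra} (Theorem~\ref{thm:upper}). If $K$ has $\nu$ faces, the iterate inherits the privacy of the exact minimizer as soon as $\nu\rho^N$ is polynomially small. This identifies the worst-case threshold with its leading constant (Corollary~\ref{cor:sharp}). For boxes, orthants and $\ell_1$ balls, logarithmically many steps suffice.
\item \textbf{Linear dependence on dimension} (Corollary~\ref{cor:cube}). A deformed cube in $\R^d$ needs $\Theta(\kappa d)$ steps, exponentially more in $d$ than the standard cube or the unconstrained problem.
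\item \textbf{Necessity of output noise} (Corollary~\ref{cor:noise}). For every large $N$, privacy fails on some smooth convex body. Perturbing the output by less than $\rho^N/\mathrm{poly}(N)$ does not help.
\end{itemize}

Section~\ref{sec:setup} fixes notation, Section~\ref{sec:results} gives the statements with sketches, and Section~\ref{sec:discussion} considers cost and scope. The proofs are in Appendices~\ref{app:lower}--\ref{app:consequences}.

\section{Related work}\label{sec:related}

\paragraph{Objective perturbation.}
The mechanism is due to \citet{CMS}. \citet{KST} allowed Gaussian noise and convex constraints. \citet{RKW} identified a gap in earlier Gaussian analyses and gave a corrected treatment of unconstrained GLMs. Inexact solutions are certified with additional output noise by \citet{Iyengar}, and in the constrained case by \citet{BFTT} and, for quadratic perturbations, \citet{CC}. \citet{Guidelines} warn that stopping a solver early leaves the scope of the exact analysis. Our example shows that under constraints the privacy itself is lost, at arbitrarily high accuracy.

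\paragraph{Privacy of a finite iterate.}
The closest work is that of \citet{WA}, who prove that the map from the noise to the unconstrained iterate is a diffeomorphism on a large ball. We use their accounting for the exact minimizer, one face at a time. For the iterate we need a different argument, since projection destroys both smoothness and injectivity. We know of no earlier upper or lower bound on the number of steps that makes \eqref{eq:pgd} private.

\paragraph{Identification of active constraints.}
Projected gradient methods reach the optimal face in finite time at nondegenerate solutions \citep{BM}. For separable problems, \citet{NSH} bound this time by $\kappa$ times the logarithm of an inverse nondegeneracy margin. Our upper bound follows the same principle, with a random margin that we control through the normal map of \citet{Robinson}. The intuition for the lower bound, that motion averages out a sticking nonlinearity, is familiar from dither in control theory \citep{ZS}.

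\paragraph{Cubes with large shadows.}
Deformed cubes have served as hard instances since \citet{KM}. We use the fact that a regular $2^k$-gon is the projection of a polytope with $O(k)$ facets \citep{BN}, in the form given by the reflection relations of \citet{KP}.

\section{Setup}\label{sec:setup}

\subsection{Notation and assumptions}

Norms are Euclidean for vectors and spectral for matrices, and $\ball(u,t)$ is a closed ball. A dataset $S=((x_i,y_i))_{i\le n}$ defines
\[
 F_S(w)=\frac1n\sum_{i=1}^n\ell(\langle x_i,w\rangle,y_i)+\frac\mu2\|w\|^2,\qquad \mu>0 .
\]
Neighboring datasets differ by the replacement of one record. We adopt the assumptions of \citet{WA}, with the feature bound normalized to one.

\begin{assumption}\label{ass:glm}
All features satisfy $\|x_i\|\le1$. In its first argument, the loss satisfies $|\ell'|\le L_1$ and $0\le\ell''\le L_2$, and $\ell''$ is $M$-Lipschitz. The constants $L_1,L_2,M$ are positive.
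\end{assumption}

Thus $\mu I\preceq\nabla^2F_S\preceq LI$ with $L=\mu+L_2$, the Hessian is $M$-Lipschitz, and $\|\nabla F_S(0)\|\le L_1$. All our lower bounds use the logistic loss $\ell(t,y)=\log(1+e^{-yt})$, for which $L_1=1$ and $L_2=1/4$.

A release $X^S$ is $(\epsilon,\delta)$-differentially private if $\Pr[X^S\in E]\le e^\epsilon\Pr[X^{S'}\in E]+\delta$ for all neighbors $S,S'$ and Borel sets $E$. This implies
\begin{equation}\label{eq:tv-dp}
 \TV(X^S,X^{S'})\le1-(1-\delta)e^{-\epsilon},
\end{equation}
where $\TV$ is the total variation distance between the laws.

\subsection{The mechanism}

Fix $0<\eta\le1/L$, and put $\kappa=1/(\eta\mu)$ and $\rho=1-1/\kappa\in(0,1)$. At $\eta=1/L$, the number $\kappa$ is the usual condition number. Constraint sets are closed, convex, independent of the data, and contain the origin. The map $T(w)=w-\eta\nabla F_S(w)$ is a $\rho$-contraction, and therefore so is each step of \eqref{eq:pgd}. The iterates $w_N^S$ converge to the minimizer $w_\infty^S$ of $F_S(w)+\langle Z,w\rangle$ over $K$. For a polyhedron $K$, we let $\nu(K)$ count its nonempty faces of all dimensions, including $K$.

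Our benchmark is the limiting certificate of \citet{WA}. With $G=2L_1/n$ and $W\sim\mathcal N(0,1)$, it reads
\[
 \epsilon_\infty=\frac{G^2}{2\sigma^2}+\log\Bigl(1+\frac{L_2}{n\mu}\Bigr),\qquad
 \delta_\infty(\epsilon)=\E\Bigl(\frac G\sigma|W|-(\epsilon-\epsilon_\infty)\Bigr)_+\quad(\epsilon\ge\epsilon_\infty).
\]
The minimizer $w_\infty^S$ is $(\epsilon,\delta_\infty(\epsilon))$-private on every polyhedron and every compact convex set (Proposition~\ref{prop:exact}).

\section{Main results}\label{sec:results}

\subsection{Privacy fails on a prism}

Let $\cP_m\subset\mathbb C=\R^2$ be the convex hull of the set $V$ of $m$-th roots of unity. For a small parameter $\theta>0$, define
\[
 K_m=r_0\bigl(\cP_m\times[-\kappa,\kappa]\bigr),\qquad
 \cE_m=r_0\bigl(V\times[-\kappa,\kappa]\bigr),\qquad r_0=\frac{\eta\sigma}{\theta^2}.
\]
The prism $K_m\subset\R^3$ has $6m+3$ faces, and $\cE_m$ is the union of its vertical edges. The prism lies in the unit ball if $\sigma\le\theta^2\mu/2$. We abbreviate
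\[
 \Gamma=1+\frac n\eta+n\eta\sigma^2+\frac1{n\eta\sigma^2}.
\]
The letter $C$ denotes absolute constants, which may change between occurrences.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $\theta_0>0$ with the following property. Take the logistic loss, any $n\ge1$ and $\sigma>0$, any $\theta\in(0,\theta_0]$, and suppose $\kappa\ge\theta^{-3}$. Run \eqref{eq:pgd} on $K_m$. For every $N$ such that
\begin{equation}\label{eq:window}
 N\ge\theta^{-3}\qquad\text{and}\qquad m\rho^N\ge\Gamma N^4,
\end{equation}
there are neighboring datasets $S,S'$ with
\[
 \Pr\bigl[w_N^{S'}\in\cE_m\bigr]\ge1-C\theta,\qquad
 \Pr\bigl[\dist(w_N^S,\cE_m)\le r\bigr]\le C\theta\log\frac1\theta,
 \qquad r:=\frac{2\pi\eta\sigma\theta}m .
\]
\end{theorem}

A constant $\theta$ rules out any prescribed $(\epsilon,\delta)$ with $\delta<1$, starting from a constant number of steps. The choice $\theta=\kappa^{-1/3}$ gives total variation distance $1-O(\kappa^{-1/3}\log\kappa)$, starting from step $\kappa$.

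\begin{proof}[Proof sketch]
All features in $S'$ vanish, while $S$ has one feature proportional to $(1,0,1)$. In units of $r_0$, the noise pushes the iterate against the side of the prism by about $\theta^2$ per step. This dominates the pull $1/\kappa$ of the regularizer, so under $S'$ the iterate settles on the nearest vertical edge.

Under $S$, the vertical coordinate still moves at a speed proportional to $\rho^k$, and the record transmits this motion to the horizontal force. We scale the record so that, near step $N$, the iterate travels about $\theta$ sides per step. Corners alter this speed by only $O(\theta^2)$ sides per step. An iterate that is near an edge at step $N$ has therefore met no edge in roughly the last $1/\theta$ steps. During those steps its sensitivity to the direction of the noise accumulates. A change of variables in that direction shows that few directions lead to an edge.
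\end{proof}

\begin{remark}
The zero features are a convenience. If $K_m$ is replaced by $K_m\times K'$, the other $n-1$ records may be arbitrary in the additional coordinates, since the recursion decouples. What matters is that the target is the only record to use the first three features.
\end{remark}

\subsection{A matching certificate for polyhedra}

The \emph{cell} of a face $A$ is $C_A=A+\mathcal N_A$, where $\mathcal N_A$ is the normal cone of $K$ along the relative interior of $A$. Call $K$ \emph{$B$-round}, for $B\ge1$, if every cell contains a ball of radius $1/B$ that lies in $\ball(0,B)$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:glm} hold, let $K\subseteq\R^d$ be a polyhedron, and let $\tau\in(0,1)$. Choose
\[
 R\ge1+\frac{L_1+\sigma\bigl(\sqrt d+\sqrt{2\log(1/\tau)}\bigr)}\mu,\qquad
 \Lambda=1+\frac{dM}\mu+\frac2{\eta\sigma^2}\Bigl(L_1+\frac{4R}\eta\Bigr).
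\]
Put $\nu=\nu(K)$. If $K$ is $B$-round and $R\ge B$, one may instead put $\nu=3BR$. Whenever
\begin{equation}\label{eq:suff}
 \nu\rho^{N-1}\le\frac{\tau^2}{18\,d^{5/2}\kappa R\Lambda},
\end{equation}
we have $\TV(w_N^S,w_\infty^S)\le3\tau$ for every $S$. Consequently, for every $\epsilon\ge\epsilon_\infty$, the iterate $w_N$ is $\bigl(\epsilon,\delta_\infty(\epsilon)+3(1+e^\epsilon)\tau\bigr)$-differentially private.
\end{theorem}

The version with $\nu(K)$ involves no angles, widths or bit lengths of $K$.

\begin{proof}[Proof sketch]
We follow the iterate just before it is projected. Its limit has a density whose logarithm is Lipschitz on the bounded part of each cell. The limit is therefore unlikely to fall within distance about $1/\nu$ of a cell boundary. Once the iterates are that close to their limit, the projection acts affinely on them, and their Jacobians converge geometrically. Brouwer's theorem and the area formula then bound the density of the iterate from below by nearly that of the limit. Injectivity is not needed.
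\end{proof}

Let $N^\star(K)$ be the least $N_0$ such that $w_N$ is $(\epsilon,\delta)$-private for all $N\ge N_0$.

\begin{corollary}[The sharp threshold]\label{cor:sharp}
Take the logistic loss and fix $d\ge3$, $n$, $\sigma$, $\mu$, $\eta$, $\epsilon\ge\epsilon_\infty$ and $\delta\in(\delta_\infty(\epsilon),1)$. Suppose $\kappa$ exceeds a constant depending only on $(\epsilon,\delta)$. Then, as $\nu\to\infty$,
\[
 \frac{\log\nu-4\log\log\nu-O(1)}{\log(1/\rho)}\ \le\ \sup_{K:\ \nu(K)\le\nu}N^\star(K)\ \le\ \frac{\log\nu+O(1)}{\log(1/\rho)} .
\]
\end{corollary}

\subsection{Dimension, output noise, and reconstruction}

The next three statements keep the hypotheses of Theorem~\ref{thm:lower} on the loss and on $n,\sigma,\theta,\kappa$. The first shows that a short description of $K$ does not prevent a long delay.

\begin{corollary}[A deformed cube]\label{cor:cube}
If $d\ge C\log(\Gamma\kappa)$, there is a polytope in $\R^d$, combinatorially equivalent to the cube, with the following property. For every $N\in[\theta^{-3},\kappa d/2]$, some neighboring datasets satisfy
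\[
 \TV(w_N^S,w_N^{S'})\ge1-C\theta\log(1/\theta).
\]
\end{corollary}

A combinatorial cube has $3^d$ faces. By Theorem~\ref{thm:upper}, it needs at most $(\log3)\kappa d$ steps, plus $\kappa$ times a logarithm of the parameters.

\begin{corollary}[Output noise is necessary]\label{cor:noise}
For every $N\ge\theta^{-3}$ there are a smooth, strictly convex body in $\R^3$ of diameter at most $3r_0\kappa$ and neighboring datasets $S,S'$ with the following property. Let $\tilde w$ be any release that, on each of the two datasets, satisfies
\[
 \|\tilde w-w_N\|\le\frac{\eta\sigma}{\Gamma N^5}\,\rho^N
\]
with probability at least $1-\theta$. Then $\TV(\tilde w^S,\tilde w^{S'})\ge1-C\theta\log(1/\theta)$.
\end{corollary}

Taking $\tilde w=w_N$ shows that no iteration count works for all convex bodies of a given diameter. In the other direction, the approach of \citet{BFTT} restores privacy with output noise proportional to the optimization error, which is at most $\rho^N\operatorname{diam}K$. This dependence on $N$ is therefore optimal up to a polynomial factor.

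\begin{corollary}[Reconstruction]\label{cor:recon}
Let \eqref{eq:window} hold and take $K=(K_m)^n\subset\R^{3n}$. There are two possible values for each record such that, for each of the $2^n$ resulting datasets, an observer of $w_N$ recovers an expected fraction at least $1-C\theta\log(1/\theta)$ of the records.
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Computational cost}

Consider the calibration of \citet{WA} for a fixed privacy target, with $C\log n\le d=O(n)$. It gives $\sigma=\Theta(1/n)$ and $\mu=\Theta(n^{-1/2})$, so $\kappa=\Theta(\sqrt n)$ and $\Gamma=\Theta(n)$ at $\eta=1/L$. With $\theta=\kappa^{-1/3}$ and $n$ large, the deformed cube fits in the unit ball, and the attack errs with probability $O(n^{-1/6}\log n)$. The costs of reaching privacy compare as follows.

\begin{center}\small
\begin{tabular}{lccl}
\toprule
Constraint & Steps & Individual gradients & Source\\
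\midrule
None & $O(\kappa\log n)$ & $O(n^{3/2}\log n)$ & \citet{WA}\\
Unit box, orthant, unit $\ell_1$ ball & $O(\kappa\log n)$ & $O(n^{3/2}\log n)$ & Example~\ref{ex:round}\\
$2d$ inequalities, worst case & $\Theta(\kappa d)$ & $\Theta(n^{3/2}d)$ & Theorem~\ref{thm:upper}, Corollary~\ref{cor:cube}\\
Convex bodies, worst case & unbounded & unbounded & Corollary~\ref{cor:noise}\\
\bottomrule
\end{tabular}
\end{center}

With output noise, $O(\kappa\log n)$ steps suffice on any convex subset of the unit ball. Omitting that noise can thus cost a factor $d/\log n$ on a polytope with only $2d$ facets.

\subsection{Scope of the lower bound}

Our examples are worst-case constructions for the recursion \eqref{eq:pgd}. They require a large condition number, and we have not optimized $\theta_0$. The prism is scaled to the noise level, and the target record has a small norm chosen according to $N$. The deformed cube is far from round, as the second form of Theorem~\ref{thm:upper} shows it must be. Finally, the body in Corollary~\ref{cor:noise} depends on $N$. We do not know whether a single convex body in finite dimension can have $N^\star(K)=\infty$ while its exact minimizer meets a strictly stronger guarantee.

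\appendix

\section{The lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Constants in $O(\cdot)$ are absolute, and $\theta_0$ is taken small in terms of them. We identify $\R^3$ with $\mathbb C\times\R$ and use the real inner product on $\mathbb C$.

\subsection{The datasets and the rescaled recursion}

Set
\[
 h=\frac{2\pi}m,\qquad \chi=\theta h\rho^{-N},\qquad \beta=\chi N^2,\qquad \alpha=\sqrt{8n\chi/\eta}.
\]
By \eqref{eq:window}, $\chi\le1/(\Gamma N^4)$. The last three terms of $\Gamma$ then give, in turn,
\begin{equation}\label{eq:alpha}
 2\alpha^2\le\frac{16}{N^4}\le1,\qquad
 (2N\alpha r_0)^2\le\frac{32}{N^2\theta^4}\le1,\qquad
 \Bigl(\frac\alpha{n\sigma}\Bigr)^2\le\frac8{N^4}\le\theta^2 .
\end{equation}
Let $S'$ consist of $n$ copies of $(0,+1)$. Let $S$ replace one of them by $(\alpha(1,0,1),+1)$, which is an admissible record by \eqref{eq:alpha}.

Write $w_k=r_0(p_k,s_k)$, and define $(\xi,b)=-(\eta/r_0)(Z+\nabla F(0))$, where $F$ is the risk of the dataset in use. Then \eqref{eq:pgd} becomes
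\begin{equation}\label{eq:scaled}
 u_{k+1}=\rho p_k+\xi-f_k,\qquad p_{k+1}=\Pi_{\cP_m}(u_{k+1}),\qquad
 s_{k+1}=\Pi_{[-\kappa,\kappa]}(\rho s_k+b-f_k),
\end{equation}
with $u_0=p_0=0$, $s_0=0$ and $f_k=f(\operatorname{Re}p_k+s_k)\in\R$. Under $S'$ we have $f\equiv0$. Under $S$,
\[
 f(t)=\frac{\eta\alpha}{nr_0}\bigl(\ell'(\alpha r_0t,1)-\ell'(0,1)\bigr),\qquad f'(t)=8\chi\,\ell''(\alpha r_0t,1).
\]
The logistic loss has $0\le\ell''\le1/4$ everywhere and $\ell''\ge1/8$ on $[-1,1]$. Hence, under $S$,
\begin{equation}\label{eq:f}
 f(0)=0,\qquad 0\le f'\le2\chi\ \text{ on }\R,\qquad f'\ge\chi\ \text{ on }[-2N,2N].
\end{equation}

Under $S'$, the vector $(\xi,b)$ has law $\mathcal N(0,\theta^4I_3)$. Under $S$, its law is within total variation distance $\|\nabla F_S(0)\|/\sigma\le\alpha/(n\sigma)\le\theta$ of this one. At the cost of an additive $\theta$, we may therefore assume $(\xi,b)\sim\mathcal N(0,\theta^4I_3)$ in both cases. Write $\xi=ge^{\ii\varphi}$. The variables $g,b,\varphi$ are independent, $\varphi$ is uniform, and
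\begin{equation}\label{eq:moments}
 \E g^2=2\theta^4,\qquad \E g^{-1}=\sqrt{\pi/2}\,\theta^{-2},\qquad \E|b|=\sqrt{2/\pi}\,\theta^2 .
\end{equation}
Call $(g,b)$ \emph{typical} if
\[
 \theta^{5/2}\le g\le\theta^{3/2},\qquad \theta^3\le|b|\le\theta^{3/2}.
\]
This fails with probability at most $5\theta$: use the Gaussian density for the lower bounds and second moments for the upper bounds. For typical $(g,b)$,
\begin{equation}\label{eq:scales}
 \max\{1/\kappa,1/N\}\le\theta^3\le\theta^{1/2}g,\qquad h\le\beta\le N^{-2},\qquad gh\le\chi\le N^{-4}.
\end{equation}

\subsection{The trajectory}

On both datasets, the planar iterate travels almost radially to the boundary and stays there.

\begin{lemma}\label{lem:traj}
Let $(g,b)$ be typical and $\varphi$ arbitrary. Under either dataset, the following hold for $1\le k\le N$.
\begin{enumerate}
\item The projection defining $s_k$ is inactive, $|s_k|\le k$, and $|f_k|\le4\chi N\le g\beta/4$.
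\item The points $u_k$ and $p_k$ are nonzero. Their arguments are within $\beta$ of $\varphi$ and within $2gh$ of each other.
\item There is $k_1\le N/4$ such that $u_k\in\cP_m$ exactly when $k<k_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|s_k|\le\min\{k,\kappa\}$, then $|f_k|\le2\chi(1+k)\le4\chi N=4\beta/N\le g\beta/4$. So $|b-f_k|\le1$ and $|\rho s_k+b-f_k|\le\min\{k+1,\kappa\}$. The first item follows by induction.

Every outer normal at a boundary point $p$ of $\cP_m$ makes an angle at most $h/2$ with $p$, and $|p|\ge\cos(h/2)$. Projecting a point at distance $D$ from $\cP_m$ therefore changes its argument by at most $D\tan(h/2)\le Dh$. Since $\rho p_k\in\cP_m$, the point $u_{k+1}$ has $D\le|\xi-f_k|\le2g$. The argument of $\xi-f_k$ is within $\beta/2$ of $\varphi$, and a convex sector is closed under addition. By induction, $u_k$ and $p_k$ are nonzero, with arguments within $\beta/2+2kgh\le\beta$ of $\varphi$. This is the second item.

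For $k\ge1$, taking the component of $u_{k+1}$ along $p_k$ gives
\[
 |u_{k+1}|\ge|p_k|-1/\kappa+g\cos\beta-g\beta/4\ge|p_k|+g/2 .
\]
Also $|u_1|=g$. Thus $u_k$ first leaves $\cP_m$ at some $k_1\le2/g+1\le N/4$. If $p_k$ is on the boundary, the same inequality gives $|u_{k+1}|\ge\cos(h/2)+g/2>1$.
\end{proof}

We write $\arg p_k=\varphi+\vartheta_k$, with $|\vartheta_k|\le\beta$.

\subsection{Without the record, the iterate sticks}

\begin{lemma}\label{lem:stick}
Under $S'$, $\Pr[p_N\in V]\ge1-18\theta$.
\end{lemma}

\begin{proof}
Let $(g,b)$ be typical. Let $v$ be the vertex nearest to $e^{\ii\varphi}$, at angular distance $(\frac12-a)h$. Then $a$ is uniform on $[0,\frac12]$ and independent of $(g,b)$. Up to time $k_1$, the points $u_k$ lie on the ray through $\xi$. Hence $|\vartheta_{k_1}|\le2gh$, and $|p_{k_1}-v|\le h/2+2gh+h^2\le h$.

The normal cone at $v$ is the sector of half-angle $h/2$ about $v$. The signed distance of $\xi-v/\kappa$ from either of its bounding lines, measured inward, is at least
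\[
 g\sin(ah)-\frac{\sin(h/2)}\kappa\ge\frac h2\Bigl(ga-\frac1\kappa\Bigr).
\]
Suppose $a\ge5\theta^3/g$. This distance is then at least $2h/N$, so the disc of radius $2h/N$ about $\rho v+\xi=v+(\xi-v/\kappa)$ projects onto $v$. We have $|u_{k+1}-(\rho v+\xi)|\le|p_k-v|$, and projection is nonexpansive. Therefore
\[
 |p_{k+1}-v|\le\bigl(|p_k-v|-2h/N\bigr)_+ .
\]
As $N-k_1\ge N/2$, it follows that $p_N=v$. Finally, $\Pr[a<5\theta^3/g]\le10\theta^3\,\E g^{-1}\le13\theta$.
\end{proof}

\subsection{With the record, the iterate slides}

From here on we work under $S$, fix a typical pair $(g,b)$, and put $\omega=\theta b/g$.

\begin{lemma}[Angular velocity]\label{lem:slide}
If $|\sin\varphi|\ge1/N$ and $N-\theta^{-5/2}\le k<N$, then
\[
 \vartheta_{k+1}-\vartheta_k=\lambda_k\,\omega h\sin\varphi+O(gh)\qquad\text{for some }\lambda_k\in[1/10,\,40].
\]
\end{lemma}

\begin{proof}
\emph{Vertical velocity.} The recursion is a $\rho$-contraction and its first step has length at most $2\theta^{3/2}$. By \eqref{eq:f}, $|f_{j+1}-f_j|\le4\sqrt2\,\theta^{3/2}\chi\rho^j\le\chi\rho^{j+1}$. We have $s_1-s_0=b$ and $s_{j+2}-s_{j+1}=\rho(s_{j+1}-s_j)-(f_{j+1}-f_j)$. Hence
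\begin{equation}\label{eq:vertical}
 \bigl|\rho^{-j}(s_{j+1}-s_j)-b\bigr|\le N\chi\le|b|/2\qquad(0\le j<N).
\end{equation}

\emph{Replacing the polygon by a circle.} On $[-\beta,\beta]\times[-N,N]$ define
\[
 \Phi(\vartheta,s)=\arg\Bigl(\rho e^{\ii\vartheta}+g-e^{-\ii\varphi}f\bigl(\cos(\varphi+\vartheta)+s\bigr)\Bigr).
\]
The sector argument of Lemma~\ref{lem:traj} shows that $\Phi$ takes values in $[-\beta,\beta]$. The complex number in the outer parentheses equals $\rho+g+O(\beta)$. Since the derivative of $\arg u$ is $\operatorname{Im}(u'/u)$,
\[
 \partial_\vartheta\Phi=\frac\rho{\rho+g}+O(\beta),\qquad
 \partial_s\Phi=f'\cdot\Bigl(\frac{\sin\varphi}{\rho+g}+O(\beta)\Bigr).
\]
By \eqref{eq:f}, \eqref{eq:scales} and $|\sin\varphi|\ge1/N$, this gives
\begin{equation}\label{eq:partials}
 \partial_\vartheta\Phi\in[1-2g,\,1-g/2],\qquad \frac{\partial_s\Phi}{\chi\sin\varphi}\in[1/2,\,3].
\end{equation}
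For $k_1\le j<N$ we have $|p_j|=1-O(h^2)$. Together with the second item of Lemma~\ref{lem:traj} and $h\le g$, this yields
\begin{equation}\label{eq:approx}
 \vartheta_{j+1}=\Phi(\vartheta_j,s_j)+O(gh).
\end{equation}

\emph{The reference sequence.} Let $\bar\vartheta_{k_1}\in[-\beta,\beta]$ be the fixed point of $\Phi(\cdot,s_{k_1})$. Put $\bar\vartheta_{j+1}=\Phi(\bar\vartheta_j,s_j)$, using the true vertical coordinates $s_j$. The increments $\Delta_j=\bar\vartheta_{j+1}-\bar\vartheta_j$ start from $\Delta_{k_1}=0$. By the mean value theorem, \eqref{eq:vertical} and \eqref{eq:partials},
\[
 \Delta_{j+1}=a_j\Delta_j+a_j'\,\chi b\rho^j\sin\varphi,\qquad a_j\in[1-2g,1-g/2],\quad a_j'\in[1/4,5].
\]
For $k$ as in the statement, $k-k_1\ge N/4\ge1/g$. Unrolling the recursion, the ratio $\Delta_k/(\chi b\sin\varphi)$ lies between
\[
 \frac{\rho^k}4\sum_{j<k-k_1}(1-2g)^j\ge\frac{\rho^k}{10g}
 \qquad\text{and}\qquad
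 5\sum_{j\ge0}(1-g/2)^j\rho^{k-1-j}=\frac{5\rho^k}{g/2-1/\kappa}\le\frac{20\rho^k}g .
\]
Since $N-k\le\theta^{1/2}\kappa$, we have $\chi\rho^k\in[\theta h,2\theta h]$. Thus $\Delta_k=\lambda_k\omega h\sin\varphi$ with $\lambda_k\in[1/10,40]$.

\emph{The deviation.} By \eqref{eq:partials} and \eqref{eq:approx}, the difference $\mathsf e_j=\vartheta_j-\bar\vartheta_j$ satisfies $\mathsf e_{j+1}=a_j''\mathsf e_j+O(gh)$ with $a_j''\in[1-2g,1-g/2]$. Initially $|\mathsf e_{k_1}|\le2\beta=2\theta hN^2\rho^{-N}$. So
\[
 |\mathsf e_k|\le2\theta hN^2\exp\Bigl(\frac{2N}\kappa-\frac{gN}8\Bigr)+O(h)=O(h),
\]
because $2/\kappa\le g/16$ and $gN\ge\theta^{5/2}N\ge N^{1/6}$. Therefore $\mathsf e_{k+1}-\mathsf e_k=(a_k''-1)\mathsf e_k+O(gh)=O(gh)$. Adding $\Delta_k$ completes the proof.
\end{proof}

To turn this velocity into a probability, we vary $\varphi$ with $(g,b)$ fixed. Let $\psi(\varphi)$ be the branch of $\arg u_N$ within $\beta$ of $\varphi$, so that $\psi(\varphi+2\pi)=\psi(\varphi)+2\pi$.

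\begin{lemma}[Sensitivity to the noise direction]\label{lem:twist}
The function $\psi$ is Lipschitz and strictly increasing. For each integer $0\le J\le\theta^{-5/2}$, we have $\psi'\ge g(J+1)/8$ at almost every $\varphi$ for which none of $p_{N-J},\dots,p_{N-1}$ belongs to $V$.
\end{lemma}

\begin{proof}
By contraction, $(p_k,s_k)$ is $gk$-Lipschitz in $\varphi$. Write a dot for $\partial_\varphi$. Almost everywhere, for $k\le N$, we get $|\dot f_k|\le g/N$ and $|\dot u_k|\le2gN$. Put $c_k=\langle\dot u_k,\ii e^{\ii\varphi}\rangle$. Differentiating \eqref{eq:scaled},
\[
 c_{k+1}=\rho\langle\dot p_k,\ii e^{\ii\varphi}\rangle+g+O(g/N).
\]
Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. Hence $\dot p_k=0$ almost everywhere on $\{p_k\in V\}$, and $\dot p_k=\dot u_k$ almost everywhere on $\{u_k\in\cP_m\}$. In the remaining case, the projection near $u_k$ is onto the line through one side, so $\dot p_k$ is the component of $\dot u_k$ along that side. The direction of the side is within $2\beta$ of $\ii e^{\ii\varphi}$. Thus $\langle\dot p_k,\ii e^{\ii\varphi}\rangle=c_k+O(\beta gN)=c_k+O(g/N)$. In all cases,
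\[
 c_{k+1}\ge\rho\,\mathbf 1\{p_k\notin V\}\,c_k+g/2\qquad\text{almost everywhere}.
\]
Since $c_0=0$, we obtain $c_k\ge g/2$ for $1\le k\le N$. If the $J$ listed points avoid $V$, we obtain $c_N\ge\frac g2\sum_{j=0}^J\rho^j\ge g(J+1)/4$. Finally, $\cos(h/2)\le|u_N|\le1+2g$, so $\psi$ is Lipschitz and
\[
 \psi'=\frac{\langle\dot u_N,\ii e^{\ii\psi}\rangle}{|u_N|}=\frac{c_N+O(g/N)}{|u_N|}\ge\frac{c_N}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:stick} is the claim for $S'$. Under $S$, the event $\dist(w_N,\cE_m)\le r$ is the event $\dist(p_N,V)\le\theta^3h$. Fix a typical $(g,b)$. Then $|\omega|\ge\theta^{5/2}$ and $g/|\omega|\ge\theta^{5/2}\ge1/N$. For a large absolute constant $C_1$, let
\[
 \Omega=\bigl\{\varphi\in[0,2\pi):\ \dist(p_N,V)\le\theta^3h,\ \ |\sin\varphi|\ge C_1g/|\omega|\bigr\},\qquad
 J=\Bigl\lfloor\frac1{100|\omega|}\Bigr\rfloor\le\theta^{-5/2}.
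\]

Let $\varphi\in\Omega$. By Lemma~\ref{lem:slide} and the choice of $C_1$, the last $J$ increments of $\vartheta_k$ have a common sign, and their magnitudes lie in $[3gh,\,50|\omega|h]$. So
\[
 3gh\le|\vartheta_N-\vartheta_{N-j}|\le h/2\qquad(1\le j\le J).
\]
The argument of $p_N$ is within $2\theta^3h\le gh$ of $h\mathbb Z$. Consequently none of $p_{N-J},\dots,p_{N-1}$ is a vertex. Lemma~\ref{lem:twist} gives $\psi'\ge g/(800|\omega|)$ almost everywhere on $\Omega$.

On the other hand, Lemma~\ref{lem:traj} places $\psi(\Omega)$ within $3gh$ of $h\mathbb Z$. It also lies in an interval of length $2\pi$, so its measure is at most $6ghm=12\pi g$. As $\psi$ is Lipschitz and increasing,
\[
 \frac g{800|\omega|}\,|\Omega|\le\int_\Omega\psi'=|\psi(\Omega)|\le12\pi g .
\]
Using $\Pr[|\sin\varphi|<t]\le t$ for the excluded directions, we conclude that
\[
 \Pr\bigl[\dist(p_N,V)\le\theta^3h\bigm|g,b\bigr]\le C\Bigl(\frac{\theta|b|}g+\frac{g^2}{\theta|b|}\Bigr).
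\]
By \eqref{eq:moments}, the first term in parentheses has expectation $\theta$. Since $\E[|b|^{-1};|b|\ge\theta^3]\le\theta^{-2}(1+\log(1/\theta))$, the second contributes at most $2\theta(1+\log(1/\theta))$ on the typical event. It remains to add $5\theta$ for atypical pairs and $\theta$ for the recentering of the noise.
\end{proof}

\section{Privacy on polyhedra}\label{app:upper}

\subsection{The exact minimizer}

Fix a polyhedron $K$ and a dataset, and write $F=F_S$ and $\Pi=\Pi_K$. The normal map is
\[
 \cZ(u)=\frac{T(\Pi u)-u}\eta=-\nabla F(\Pi u)-\frac{u-\Pi u}\eta .
\]
Because $T\circ\Pi$ is a $\rho$-contraction, $\cZ$ is a bijection of $\R^d$, and
\begin{equation}\label{eq:bilip}
 \mu\|u-u'\|\le\|\cZ(u)-\cZ(u')\|\le(2/\eta)\|u-u'\| .
\end{equation}
Let $U=\cZ^{-1}(Z)$. Then $U=T(\Pi U)-\eta Z$, so $\Pi U=w_\infty$.

For a face $A$, let $\Pi_A$ be the projection onto its affine hull, with linear part $P_A$. Define $\cZ_A$ like $\cZ$, with $\Pi_A$ in place of $\Pi$. It is a $C^1$-diffeomorphism of $\R^d$, satisfies \eqref{eq:bilip}, and agrees with $\cZ$ on $C_A$. Its derivative $-\nabla^2F(\Pi_Au)P_A-(I-P_A)/\eta$ is block triangular. Let $H_A(u)$ be the compression of $\nabla^2F(\Pi_Au)$ to the range of $P_A$, and let $p_Z$ be the density of $Z$. Then
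\begin{equation}\label{eq:qA}
 q_A(u)=p_Z(\cZ_A(u))\,\eta^{-(d-\dim A)}\det H_A(u)
\end{equation}
is a probability density on all of $\R^d$; an empty determinant is one. Cell boundaries and their images under $\cZ$ are null sets. Hence $U$ has a density $q$ that equals $q_A$ on $\intr C_A$.

\begin{proposition}\label{prop:exact}
If $K$ is a polyhedron or a compact convex set, then $w_\infty$ is $(\epsilon,\delta_\infty(\epsilon))$-differentially private for all $\epsilon\ge\epsilon_\infty$.
\end{proposition}

\begin{proof}
Let $K$ be a polyhedron. We apply the accounting of \citet{WA} to \eqref{eq:qA}. Let $x,x'$ be the features in which $S,S'$ differ. If $z=\cZ^S(u)$, then $\cZ^{S'}(u)=z+ax+a'x'$, where $|a|,|a'|\le G/2$. The matrices $H_A^S(u)$ and $H_A^{S'}(u)$ arise from a common matrix $\succeq\mu I$ by adding positive semidefinite terms of rank at most one and norm at most $L_2/n$. Their determinant ratio is thus at most $1+L_2/(n\mu)$. It follows that
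\[
 \log\frac{q^S(u)}{q^{S'}(u)}\le\epsilon_\infty+\frac G\sigma\cdot\frac{|\langle z,x\rangle|+|\langle z,x'\rangle|}{2\sigma}.
\]
Under $q^S$, the vector $z$ has law $\mathcal N(0,\sigma^2I_d)$. The inequality $(1-e^{-t})_+\le t_+$, convexity of the positive part, and $\|x\|,\|x'\|\le1$ give $\int(q^S-e^\epsilon q^{S'})_+\le\delta_\infty(\epsilon)$. So $U$, and with it $\Pi U$, is private.

For compact $K$, approximate $K$ by polytopes. The minimizers converge for each value of $Z$, being fixed points of pointwise convergent $\rho$-contractions. As in \citet{KST}, privacy passes to the limit, since it can be tested on continuous functions with values in $[0,1]$.
\end{proof}

\subsection{Distance to the cell boundaries}

Take $R,\Lambda,\nu$ as in Theorem~\ref{thm:upper}. Put $D_A=C_A\cap\ball(0,R)$ and
\[
 \cG_t=\{u:\ \ball(u,t)\subset\intr D_A\text{ for some face }A\}.
\]

\begin{lemma}\label{lem:margin}
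The function $\log q_A$ is $\Lambda$-Lipschitz on $D_A+\ball(0,1)$. For every $t>0$,
\[
 \Pr[U\notin\cG_t]\le\tau+2d^{3/2}\Lambda\nu t .
\]
\end{lemma}

\begin{proof}
We have $\|\cZ(0)\|\le L_1$. By \eqref{eq:bilip}, $\|\cZ_A\|\le L_1+4R/\eta$ on the convex set $D_A+\ball(0,1)$. There the logarithm of the Gaussian factor in \eqref{eq:qA} has gradient of norm at most $2(L_1+4R/\eta)/(\eta\sigma^2)$. The function $\log\det H_A$ is $(dM/\mu)$-Lipschitz. This proves the first claim. Also $\|U\|\le(\|Z\|+L_1)/\mu$, so $\Pr[\|U\|>R]\le\tau$ by Gaussian concentration.

\emph{The case $\nu=\nu(K)$.} For $u\in D_A$ and a unit vector $v$, integration over $|s|\le1/\Lambda$ gives
\[
 q_A(u)\le\Lambda\int_\R q_A(u+sv)\,ds .
\]
By convexity, the set $\{u\in\intr D_A:u+\sqrt d\,tv\notin\intr D_A\}$ meets each line parallel to $v$ in an interval of length at most $\sqrt d\,t$. By Fubini's theorem and $\int q_A=1$, its $q_A$-mass is at most $\Lambda\sqrt d\,t$. Apply this to the $2d$ signed coordinate vectors $v$. If $u\in\intr D_A$ avoids all these sets, then $\intr D_A$ contains the convex hull of the points $u+\sqrt d\,tv$, which contains $\ball(u,t)$. Summing over faces gives the bound.

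\emph{The case $\nu=3BR$.} Put $a=2Bt$. We may assume $a<1$, since otherwise the bound exceeds one. Let $\ball(c,1/B)\subseteq D_A$. The map $u\mapsto(1-a)u+ac$ sends $D_A$ into $D_A\cap\cG_t$ and moves points by at most $2aR$. Its image therefore carries at least a fraction $(1-a)^de^{-2aR\Lambda}\ge1-a(d+2R\Lambda)$ of the mass of $D_A$. Summed over all cells, the lost mass is at most $6BdR\Lambda t\le2d^{3/2}\Lambda\nu t$.
\end{proof}

\begin{example}\label{ex:round}
The box $[-1,1]^d$, the nonnegative orthant and the unit $\ell_1$ ball are $3d$-round. For the first two, each cell is a product of intervals and contains a unit ball centered in $[-2,2]^d$. For the $\ell_1$ ball, consider the face spanned by the coordinate vectors indexed by $I$, and put $\lambda=(\sum_{i\in I}u_i-1)/|I|$. Its cell is given by $\lambda\ge0$, $u_i\ge\lambda$ for $i\in I$, and $|u_j|\le\lambda$ for $j\notin I$. This cell contains the ball of radius $1/(2d)$ about $(1+1/|I|)\mathbf 1_I$. Other signs are symmetric, and the remaining cell is the $\ell_1$ ball itself.
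\end{example}

\subsection{Comparison with the finite iterate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define $\Psi_0(u)=0$ and
\[
 \Psi_{k+1}(u)=u+T(\Pi\Psi_k(u))-T(\Pi u).
\]
Then $w_k=\Pi\Psi_k(U)$. By induction, $\Psi_k$ is $2\kappa$-Lipschitz and $\|\Psi_k(u)-u\|\le\rho^k\|u\|$. Let $t=\tau/(6d^{3/2}\Lambda\nu)<R$, and let $k_0$ be the least integer with $\rho^{k_0}R\le t$. By \eqref{eq:suff},
\[
 \rho^{N-k_0}\le\rho^{N-1}R/t\le\tau/(3d\kappa).
\]
In particular, $N>k_0$.

\emph{The Jacobian.} Let $u\in\cG_t\cap D_A$ be a point at which $\Psi_{k_0}$ is differentiable; almost every point is. For $k\ge k_0$, both $u$ and $\Psi_k(u)$ lie in $\intr D_A$, where $\Pi$ is affine. The matrices $E_k=D\Psi_k(u)-I$ therefore exist and satisfy
\[
 E_{k+1}=DT(\Pi\Psi_k(u))P_AE_k+\bigl(DT(\Pi\Psi_k(u))-DT(\Pi u)\bigr)P_A .
\]
So $\|E_{k+1}\|\le\rho\|E_k\|+\eta Mt$, and $\|E_N\|\le3\kappa\rho^{N-k_0}+Mt/\mu$. Hence $|\det D\Psi_N(u)|\le e^{d\|E_N\|}\le e^{\tau+\Lambda t}$. Lemma~\ref{lem:margin} also gives $q(\Psi_N(u))\le e^{\Lambda t}q(u)$.

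\emph{Existence of preimages.} Let $u'\in\cG_{2t}$. The continuous map $u\mapsto u'+u-\Psi_N(u)$ sends $\ball(u',t)$ into itself. By Brouwer's theorem, $u'=\Psi_N(u)$ for some $u\in\ball(u',t)\subset\cG_t$.

\emph{Total variation.} For a Borel set $E\subseteq\cG_{2t}$, the area formula now gives
\[
 \Pr[U\in E]\le\int_{\cG_t\cap\Psi_N^{-1}(E)}q(\Psi_N(u))\,|\det D\Psi_N(u)|\,du\le e^{\tau+2\Lambda t}\Pr[\Psi_N(U)\in E].
\]
Consequently, by Lemma~\ref{lem:margin},
\[
 \TV(U,\Psi_N(U))\le\Pr[U\notin\cG_{2t}]+\tau+2\Lambda t\le2\tau+6d^{3/2}\Lambda\nu t=3\tau .
\]
Applying $\Pi$ gives $\TV(w_\infty,w_N)\le3\tau$. The privacy statement follows by using this bound for both datasets in Proposition~\ref{prop:exact}.
\end{proof}

\section{Proofs of the corollaries}\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For the upper bound, apply Theorem~\ref{thm:upper} with $3(1+e^\epsilon)\tau=\delta-\delta_\infty(\epsilon)$. For the lower bound, choose $\theta=\theta(\epsilon,\delta)$ so small that the conclusion of Theorem~\ref{thm:lower} contradicts \eqref{eq:tv-dp}, and require $\kappa\ge\theta^{-3}$. Take $K=K_m\times\{0\}$ with $m=\lfloor(\nu-3)/6\rfloor$, and put $\bar N=\log m/\log(1/\rho)$. For large $\nu$, the integer $N=\lfloor\log(m/(\Gamma\bar N^4))/\log(1/\rho)\rfloor$ satisfies \eqref{eq:window}.
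\end{proof}

The next two proofs use the margin $r$ in Theorem~\ref{thm:lower}. Suppose a release is within $r/2$ of the prism's iterate, except with probability $O(\theta)$, on both datasets. Then the test $\dist(\cdot,\cE_m)\le r/2$ distinguishes $S$ from $S'$ with total error $O(\theta\log(1/\theta))$. Moreover, if compact convex sets converge in Hausdorff distance, each iterate of \eqref{eq:pgd} converges for every value of $Z$, and hence in probability.

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Let $k=d-1$, $m=2^k$ and $h=2\pi/m$. For $N\le\kappa d/2$ we have $\rho^N\ge e^{-0.6d}$, so $m\rho^N\ge\frac12e^{0.09d}\ge\Gamma N^4$ by the assumption on $d$. Thus \eqref{eq:window} holds throughout the stated range.

We recall the reflection construction of \citet{BN} and \citet{KP}. For $1\le j\le k$, let $a_j=\ii\exp(\ii(2^{j-1}-\frac12)h)$, and put $\pi_j(t)=1+\sum_{l\le j}t_la_l\in\mathbb C$, with $\pi_0=1$. Define
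\[
 Q_j=\bigl\{t\in\R^j:\ 0\le t_l\le-2\langle\pi_{l-1}(t),a_l\rangle\text{ for all }l\le j\bigr\}.
\]
We claim that $Q_j$ is a combinatorial $j$-cube and that $\pi_j(Q_j)=\operatorname{conv}\{e^{\ii lh}:0\le l<2^j\}$. This is clear for $j=0$; assume it for $j-1$. For $0\le l<2^{j-1}$,
\[
 \langle e^{\ii lh},a_j\rangle=\sin\bigl((l-2^{j-1}+\tfrac12)h\bigr)<0 .
\]
So $Q_j$ is the region over $Q_{j-1}$ between zero and a strictly positive affine function, and is a combinatorial cube. Its image is convex, and is the union of the segments joining points of $\pi_{j-1}(Q_{j-1})$ to their reflections in $a_j^\perp$. That reflection exchanges $e^{\ii lh}$ and $e^{\ii(2^j-1-l)h}$. The claim follows, and $\pi_k(Q_k)=\cP_m$.

Choose $t^0\in Q_k$ with $\pi_k(t^0)=0$. Choose an affine map $\pi':\R^k\to\R^{k-2}$ that vanishes at $t^0$ and makes $(\pi_k,\pi')$ bijective. For $\lambda>0$, the set
\[
 K^\lambda=\bigl\{(r_0\pi_k(t),\,r_0s,\,\lambda\pi'(t)):\ t\in Q_k,\ |s|\le\kappa\bigr\}\subset\R^d
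\]
is a combinatorial cube containing the origin. It converges to $K_m\times\{0\}$ as $\lambda\to0$. Pad the features from Theorem~\ref{thm:lower} with zeros. Only finitely many values of $N$ and datasets are involved. One small $\lambda$ therefore puts each relevant iterate within $r/2$ of the prism's iterate with probability at least $1-\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Take $m=\lceil\Gamma N^4\rho^{-N}\rceil$. Then \eqref{eq:window} holds, and
\[
 \frac r4\ge\frac{\pi\eta\sigma\theta\rho^N}{4\Gamma N^4}\ge\frac{\eta\sigma\rho^N}{\Gamma N^5}.
\]
Approximate $K_m$ by a smooth, strictly convex body containing the origin, of diameter at most $3r_0\kappa$. If the approximation is close enough, its $N$-th iterate is within $r/4$ of the prism's with probability at least $1-\theta$ on each dataset. Then $\tilde w$ is within $r/2$ of the prism's iterate with probability at least $1-2\theta$.
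\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recon}]
Let the $i$-th record have label $+1$ and a feature that is either zero or equal to $\alpha(1,0,1)$ in the $i$-th block. The objective, the noise and the projection all split over blocks. Block $i$ follows the three-dimensional recursion for $S'$ in the first case and for $S$ in the second. Declare the feature zero exactly when that block lies in $\cE_m$. By Theorem~\ref{thm:lower}, each declaration is wrong with probability at most $C\theta\log(1/\theta)$.
\end{proof}

\section{External results}

Besides Brouwer's fixed-point theorem, we used the following standard facts.

\paragraph{Cells of a polyhedron \citep{Robinson}.}
For a nonempty polyhedron $K\subseteq\R^d$, the cells $C_A$ are $d$-dimensional convex polyhedra with disjoint interiors, and they cover $\R^d$. On $C_A$, the projection onto $K$ equals the projection onto the affine hull of $A$.

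\paragraph{Lipschitz maps \citep[Chapter~3]{EG}.}
A Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on each level set. For Lipschitz $\Psi:\R^d\to\R^d$, Borel $D\subseteq\R^d$ and Borel $q\ge0$,
\[
 \int_Dq(\Psi(u))\,|\det D\Psi(u)|\,du=\int_{\R^d}q(u')\,\#\bigl(D\cap\Psi^{-1}(u')\bigr)\,du' .
\]

\paragraph{Convex bodies \citep[Sections~1.8 and~3.4]{Schneider}.}
The map $(K,u)\mapsto\Pi_K(u)$ is continuous when nonempty compact convex sets carry the Hausdorff metric. In that metric, polytopes are dense, and so are smooth, strictly convex bodies.

\paragraph{Gaussian estimates.}
For $Z\sim\mathcal N(0,\sigma^2I_d)$, $t\ge0$ and $v\in\R^d$, one has $\Pr[\|Z\|>\sigma(\sqrt d+t)]\le e^{-t^2/2}$ and $\TV(Z,Z+v)\le\|v\|/\sigma$.

\end{document}
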